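\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\DeclareMathOperator{\C}{C}
\DeclareMathOperator{\Ent}{H}
\DeclareMathOperator{\loss}{loss}
\newcommand{\alg}[1]{\mathtt{#1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Polynomial time decompression in Slepian-Wolf coding with a black-box predictor:
the price of private randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-1.5cm}

\begin{abstract}
  \noindent
  In the Kolmogorov complexity version of the Slepian-Wolf theorem, $\ell$ senders compress
  correlated strings almost optimally, in polynomial time, without knowing the correlation
  and without shared randomness. But decompression is extremely slow.
  We determine the cost of fast decompression in the following model.
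  Each sender has $n$ bits, cut into $N$ rows. The receiver has black-box access to an arbitrary
  next-bit predictor, which reads the $i$-th rows of all senders in interleaved order.
  Each sender only knows a bound on the log-loss for each of his rows.

  For every constant $\gamma>0$, we give polynomial time compression and decompression without
  shared randomness, in which a sender uses $1+\gamma$ times the sum of his bounds plus
  an overhead $\tilde O(nN^{-1/\ell})$. For rows of length at least $N^{1/\ell}\log^2 n$,
  this overhead is optimal up to polylogarithmic factors among all schemes that make
  polynomially many queries. With $O(\log^2 n)$ shared random bits it drops to $\tilde O(n/N)$.
  In particular, there are parameters with $\log^2 n$ senders for which
  $\tilde O(\sqrt n)$ bits per sender suffice if either slow decompression or shared randomness
  is allowed, and otherwise the average sender needs $(1-o(1))n$ bits.
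\end{abstract}

\section{Decompressing in polynomial time.}

Several senders hold correlated $n$-bit strings $x_1,\dots,x_\ell$, and each sends one message
to a common receiver. They can not talk to each other, and only the receiver knows how the strings
are correlated. How short can the messages be?

Zimand~\cite{Zimand} answered this with a version of the Slepian-Wolf theorem~\cite{SW} for
individual strings. Bauwens~\cite{Bauwens} simplified the proof, and together they obtained the
following form~\cite{BZ}. Let $[\ell]=\{1,\dots,\ell\}$ and let $z$ be the receiver's knowledge.
If the Kolmogorov complexities satisfy
\begin{equation}\label{eq:SW}
  \C(x_S \mid x_{[\ell]\setminus S}, z) \;<\; \sum_{a\in S} k_a
  \qquad\text{for all nonempty } S\subseteq[\ell],
\end{equation}
then messages of length $k_a+O(\log^2 (n\ell/\varepsilon))$ suffice for error
probability~$\varepsilon$. The senders run in polynomial time and share no randomness.
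The receiver, however, searches through all short descriptions.
Can he be fast as well? If so, can the senders still do without shared randomness?

For Kolmogorov complexity itself no computable decompression time is enough, see~\cite{BZ}.
We therefore study the standard situation in which optimal compression and decompression would
both be fast if the senders were together and knew the model: the correlation is described by a
next-bit predictor, as in arithmetic coding.

Let $n=NL$ and cut each $x_a$ into $N$ {\em rows} of length~$L$. Let $x_a[i,j]$ be bit $j$ of
row~$i$. {\em Record}~$i$ is the interleaving of the $i$-th rows of all senders:
\[
  x_1[i,1]\cdots x_\ell[i,1]\;\; x_1[i,2]\cdots x_\ell[i,2]\;\;\cdots\;\; x_1[i,L]\cdots x_\ell[i,L].
\]

\begin{definition}
  A {\em predictor} is a function $P$ that maps each $i\in[N]$ and each string $u$ of length
  less than $\ell L$ to a rational probability distribution $P(\cdot\mid i,u)$ on~$\{0,1\}$.
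  If a bit $v$ follows the prefix $u$ in record~$i$, its {\em loss} is $\log (1/P(v\mid i,u))$.
  The total loss of the $L$ bits of sender $a$ in record $i$ is denoted by $\loss_{a,i}$.
\end{definition}

\noindent
Logarithms are binary. The predictor is arbitrary and may depend on side information.
The receiver uses it as an oracle, and the senders have no access to it.

The sum of all losses is the length that joint arithmetic coding would achieve, up to a constant.
Moreover, if $z$ describes $P$, then the numbers $k_a=\sum_i\loss_{a,i}+O(\log (n\ell))$
satisfy~\eqref{eq:SW}. Indeed, after fixing the strings outside~$S$, the product of the
predicted probabilities of the remaining bits is a distribution on~$x_S$.
Thus with slow decompression, each sender pays his own loss plus a polylogarithmic overhead.
With fast decompression we obtain the following.

\begin{theorem}\label{th:private}
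  For every constant $\gamma>0$ there are a probabilistic compression algorithm and a
  deterministic decompression algorithm, both running in time polynomial in $n\ell/\varepsilon$,
  with the following property. Let $d_1,\dots,d_\ell$ be positive integers whose product is at
  most~$N$. On input $x_a$ and targets $k_{a,1},\dots,k_{a,N}$, sender $a$ uses only private
  randomness and outputs at most
  \[
    (1+\gamma)\sum_{i} k_{a,i} \;+\; O\Big(\frac{n}{d_a}\log^4\frac{n\ell}{\varepsilon}\Big)
  \]
  bits. For all $P$ and $x$ that satisfy $\loss_{a,i}\le k_{a,i}$ for all $a$ and~$i$, the receiver
  outputs $x$ with probability at least $1-\varepsilon$, using at most $n\ell$ queries to~$P$.
\end{theorem}

\noindent
All parties know $\ell$, $N$, $L$, $\varepsilon$ and the numbers $d_a$, and each sender knows his
index. For $d_a=\lfloor N^{1/\ell}\rfloor$, the overhead is $\tilde O(nN^{-1/\ell})$.
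Here $\tilde O$ hides factors polynomial in $\log n$, and in such asymptotic statements we assume
that $\ell/\varepsilon$ is polynomial in~$n$.
A short shared random string reduces the overhead to $\tilde O(n/N)$, and then one target per
sender is enough.

\begin{theorem}\label{th:shared}
  Suppose the senders share $O(\log^2(n\ell/\varepsilon))$ random bits and sender $a$ is given
  $k_a\ge\sum_i\loss_{a,i}$. For every constant $\gamma>0$, the running times, the number of queries
  and the error probability of Theorem~\ref{th:private} are achieved with messages of length
  $(1+\gamma)k_a+O(L\log^4(n\ell/\varepsilon))$.
\end{theorem}

In Section~\ref{sec:lower} we show that the gap between these overheads is unavoidable.
Without shared randomness, a receiver that makes polynomially many queries needs messages of
average length $\Omega(nN^{-1/\ell})$, even if all targets are $O(\log n)$ (provided
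$L\ge\log^2 n$). For example, let $N=L=\sqrt n$ and let all targets be $\lceil\log^2 n\rceil$.
The average message lengths are:
\begin{center}
\begin{tabular}{ll|cc}
  decompression & randomness & 2 senders & $\lceil\log^2 n\rceil$ senders\\ \hline
  slow & private & $\tilde O(\sqrt n)$ & $\tilde O(\sqrt n)$\rule{0pt}{2.6ex}\\
  polynomial time & shared & $\tilde O(\sqrt n)$ & $\tilde O(\sqrt n)$\\
  polynomial time & private & $\tilde\Theta(n^{3/4})$ & $(1-o(1))\,n$
\end{tabular}
\end{center}

Polynomial time decompression was known for special correlations, such as known memoryless
sources~\cite{Arikan} and strings at small Hamming distance~\cite{Smith,CR,CL}.
Closest to our algorithms is the work of Guruswami, Nakkiran and Sudan~\cite{GNS}.
They cut the output of a hidden Markov source into rows and decode it column by column. In their
setting there is one sender, whose code is designed for the source. We replace columns by
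diagonals, a device that goes back to Foschini~\cite{Foschini} and was used for universal polar
codes by Hassani and Urbanke~\cite{HU}. Separations between private and shared randomness are
well known for simultaneous messages~\cite{NS,BK}, and our grid resembles the one in Ambainis'
protocol for equality~\cite{Ambainis}. In our problem the separation appears only when the
receiver must be fast. The new ingredients are a way to synchronize independently chosen random
schedules, and the matching lower bound.

\subsection{Synchronizing Alice and Bob.}

First imagine that Alice is the only sender. If the receiver knows the first $j-1$ bits of all rows,
he can predict each bit of column~$j$. A suitable hash, slightly longer than the loss of this column,
allows him to recover it. Unfortunately, Alice does not know which columns carry the loss.

She therefore delays row $i$ by a random amount $\tau(i)$ between $0$ and $L/\gamma$,
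and hashes the {\em diagonals} $\{(i,j):\tau(i)+j=t\}$. The receiver can still decode them one after
another. Now every diagonal has expected loss at most about $\gamma/L$ times the total loss, and there
are about $(1+\gamma)L/\gamma$ diagonals. Each one costs a polylogarithmic overhead, which gives
$\tilde O(L)$ in total.

Now Bob joins. To predict Alice's next bit in a record, the receiver needs Bob's previous bits in
this record, and vice versa. So it seems that they must use the same delays.
Fixed delays fail, because the whole loss may sit on a few diagonals. With shared randomness the
problem disappears.

Without shared randomness, they arrange the records in a $\sqrt N\times\sqrt N$ grid.
Alice gives record $(i_1,i_2)$ a random delay $h_1(i_1)$, and compresses each line with constant
$i_2$ separately. Bob uses a random delay $h_2(i_2)$, and compresses each line with constant $i_1$
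separately. The receiver decodes bit $j$ of this record at time
\[
  h_1(i_1)+h_2(i_2)+j.
\]
On a line of Alice, Bob's delay is a constant, so it does not change her diagonals and she does not
need to know it. The same is true for Bob. Each of them pays the overhead $\tilde O(L)$ for
$\sqrt N$ lines.

\subsection{Overview of the proof}

We need two results: a hash for a single diagonal that can be inverted quickly, and an analysis of the
delays. We may assume that $1/\gamma$ is an integer and at least~$10$. Constants in $O(\cdot)$ may
depend on~$\gamma$. Let
\[
  \lambda=\Big\lceil\log\frac{8n\ell}{\gamma\varepsilon}\Big\rceil
  \qquad\text{and}\qquad R=L/\gamma.
\]
Thus, time $2^{O(\lambda)}$ is polynomial in $n\ell/\varepsilon$.

\begin{proposition}\label{prop:hash}
  There exist a probabilistic algorithm $\alg F$ and a deterministic algorithm $\alg G$,
  running in time $2^{O(\lambda)}$, as follows. On input an integer $K$ and a string $v$ of length at
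  most $2^\lambda$, $\alg F$ outputs a self-delimiting string of length at most
  $(1+22\gamma)K+O(\lambda^4)$. Algorithm $\alg G$ receives this string and distributions
  $p_1,\dots,p_{|v|}$ on $\{0,1\}$, whose values are positive fractions with denominators at
  most~$2^\lambda$. If
  \[
    \sum_i\log\frac1{p_i(v_i)}\;\le\;K,
  \]
  then $\alg G$ outputs $v$ with probability at least $1-2^{-\lambda}$.
\end{proposition}

\begin{definition}\label{def:schedule}
  A {\em schedule} gives each sender $a$ a fixed partition of $[N]$ into {\em lines} and random
  {\em delays} $\tau_a\colon[N]\to\{0,\dots,R-1\}$. It also has a random function
  $T\colon[N]\to\{0,\dots,\ell R\}$. For each line $\Lambda$ of each sender $a$ we require:
  \begin{itemize}
    \item the delays $\tau_a(i)$ with $i\in\Lambda$ are $8\lambda$-wise independent, and each of them
      takes each value with probability at most $(1+\gamma)/R$,
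    \item with probability 1, the function $T-\tau_a$ is constant on~$\Lambda$.
  \end{itemize}
\end{definition}

\begin{proposition}\label{prop:schedule}
  There exist algorithms running in time $2^{O(\lambda)}$ such that for every schedule the following
  holds. Given $x_a$, his lines, his delays, and an integer
  $k_\Lambda\ge\sum_{i\in\Lambda}\loss_{a,i}$ for each of his lines~$\Lambda$, sender $a$ uses
  private randomness to compute a message of length at most
  \[
    \sum_\Lambda\big((1+33\gamma)k_\Lambda+O(L\lambda^4)\big).
  \]
  Given the messages, the lines, the delays and $T$, the receiver outputs $x$ with probability at least
  $1-\varepsilon$, using at most $n\ell$ queries.
\end{proposition}

Delays and hashes are built from the following standard functions. For $g\le 2^{2\lambda}$, an
{\em $r$-wise independent labeling with $g$ labels} is obtained by evaluating a random polynomial of
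degree less than $r$ over the field of size $2^{3\lambda}$, reading the value as an integer, and
reducing it modulo~$g$. It is described by $3r\lambda$ bits. Each label has probability at most
$1/g+2^{-3\lambda}\le(1+\gamma)/g$.

\begin{proof}[Proof of Theorem~\ref{th:shared}.]
  Every sender has the single line $[N]$ with $k_\Lambda=k_a$. The shared bits describe an
  $8\lambda$-wise independent labeling $T$ with $R$ labels, and $\tau_a=T$ for all~$a$.
  The first sender appends the description of $T$ to his message.
  Apply Proposition~\ref{prop:schedule} and rescale~$\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:private}.]
  Let $D=d_1\cdots d_\ell$. For $i\in[N]$, write $i-1$ in mixed radix with digits
  $(i_0,i_1,\dots,i_\ell)$, where $0\le i_0<\lceil N/D\rceil$ and $0\le i_a<d_a$.
  Two records are on the same line of sender $a$ if all their digits except $i_a$ agree.
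  Since $D\le N$, he has at most $\lceil N/D\rceil D/d_a\le 2N/d_a$ lines.

  Sender $a$ privately chooses an $8\lambda$-wise independent labeling $h_a$ with $R$ labels, and
  appends its description to his message. Let
  \[
    \tau_a(i)=h_a(i_a) \qquad\text{and}\qquad T(i)=h_1(i_1)+\dots+h_\ell(i_\ell).
  \]
  The records on a line of sender $a$ have different digits $i_a$, which implies the first condition
  of Definition~\ref{def:schedule}. Their other digits are equal, which implies the second.
  The receiver computes $T$ and all delays from the messages.
  Apply Proposition~\ref{prop:schedule} with $k_\Lambda=\lceil\sum_{i\in\Lambda}k_{a,i}\rceil$ and
  rescale~$\gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:schedule}}

We use a tail bound for limited independence.

\begin{lemma}\label{lem:tail}
  A sum of $8\lambda$-wise independent variables in $[0,U]$ with expectation at most $\mu$ exceeds
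  $(1+\gamma)\mu+32\lambda U/\gamma$ with probability at most $2^{-8\lambda}$.
\end{lemma}

\begin{proof}
  By scaling we may assume $U=1$. Bellare and Rompel~\cite[Lemma 2.3]{BR} showed that for even
  $r\ge4$, a sum $Y$ of $r$-wise independent variables in $[0,1]$ satisfies
  \[
    \Pr\{|Y-\mathbb EY|\ge A\}\;\le\;8\Big(\frac{r\,\mathbb EY+r^2}{A^2}\Big)^{r/2}.
  \]
  Take $r=8\lambda$ and $A=\gamma\mu+4r/\gamma$. Then $A^2\ge8(r\mu+r^2)$, and the bound is at most
  $8^{1-r/2}\le2^{-r}$.
\end{proof}

The receiver rounds the predictions. Let $Q$ be the power of two with $2n\le Q<4n$.
If $P$ gives probability $p$ to the bit~1, he uses $(\lfloor Qp\rfloor+1)/(Q+2)$ instead.
(So he reads only $O(\log n)$ digits of an answer.) Both rounded probabilities are positive, and
they are at least $Q/(Q+2)$ times the original ones. The {\em weight} of a bit of $x$ is its loss after
rounding. Each weight is at most $\log(Q+2)\le\lambda$. The total weight of sender $a$ on a
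line $\Lambda$ is at most $k_\Lambda+n\log(1+2/Q)\le k_\Lambda+2$.

\medskip
\noindent
{\em Sender $a$} forms, for each of his lines $\Lambda$ and each $t\in[R+L]$, the diagonal
\[
  \{(i,j)\in\Lambda\times[L] \;:\; \tau_a(i)+j=t\}.
\]
He runs $\alg F$ on his bits in this diagonal, with fresh randomness and with
\[
  K=\big\lceil(1+\gamma)^2(k_\Lambda+2)/R+32\lambda^2/\gamma\big\rceil,
\]
and sends all outputs. A line has $(1+\gamma)R$ diagonals. Hence it costs at most
$(1+\gamma)^3(1+22\gamma)k_\Lambda+O(L\lambda^4)$ bits, and the coefficient is at most $1+33\gamma$.

\medskip
\noindent
{\em The receiver} gives the bit $x_a[i,j]$ the rank $(T(i)+j,\,a)$. By the second condition of
Definition~\ref{def:schedule}, all bits in a diagonal have the same rank. He processes the nonempty
diagonals in lexicographic order of their ranks. For each bit in the current diagonal, he queries $P$
on the decoded prefix of its record. Then he runs $\alg G$ with the rounded answers.

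\medskip
The prefixes are available, because ranks strictly increase along a record. There is one query for
each bit.

It remains to bound the error. The weight of a diagonal is the sum over $i\in\Lambda$ of the weight of
$x_a[i,t-\tau_a(i)]$, where positions outside $[L]$ have weight~0. These terms are $8\lambda$-wise
independent, lie in $[0,\lambda]$, and have total expectation at most $(1+\gamma)(k_\Lambda+2)/R$.
By Lemma~\ref{lem:tail} the weight exceeds $K$ with probability at most $2^{-8\lambda}$.
Thus $\alg G$, when given the predictions for the {\em true} prefixes, fails on this diagonal with
probability at most $2^{1-\lambda}$. There are at most $\ell N(R+L)\le2n\ell/\gamma$ diagonals, so with
probability at least $1-\varepsilon$ it fails on none of them. In this case, by induction on the rank,
all decoded prefixes are the true ones and the receiver outputs~$x$.

\subsection{Proof of Proposition~\ref{prop:hash}}

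We scatter the positions into buckets that are small enough for exhaustive search. For Hamming errors
this is a familiar method, see~\cite{Smith,CL}. Some buckets overflow, so we repeat it with
geometrically decreasing budgets.

The weight of position $i$ is $\log(1/p_i(v_i))\le\lambda$. Hence we may assume
$K\le\lambda2^\lambda$. The output of $\alg F$ starts with~$K$, which determines its length.
A position is {\em open} if $\alg G$ has not yet determined its bit. Define the integers
\[
  B=2\lambda/\gamma^3,\qquad B'=(1+8\gamma)B,\qquad W=16\lambda B,\qquad
  K_0=64\lambda W/\gamma^2=O(\lambda^3).
\]
We describe a {\em round} with budget $K\ge K_0$.

\medskip
\noindent
{\em Algorithm $\alg F$} splits all positions into $g=\lceil K/W\rceil$ {\em groups} by an
$8\lambda$-wise independent labeling. It splits each group into $W/B$ {\em buckets} by a 3-wise
independent labeling, chosen independently for each group. It chooses a random $\xi$ in the field of
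size $2^{B'+6\lambda}$. It outputs the labelings, $\xi$, and for each bucket $I$ the fingerprint
$\sum_{i\in I}v_i\xi^i$.

\medskip
\noindent
{\em Algorithm $\alg G$} lists for each bucket all assignments to its open positions that have
probability at least $2^{-B'}$ under the product of the~$p_i$. If one of them, together with the known
bits, has the correct fingerprint, then $\alg G$ accepts it and closes these positions.

\medskip
The list is built position by position, and at most $2^{B'}$ partial assignments survive each step.
So a round takes time $2^{O(\lambda)}$. The fingerprints take at most
$(K+W)(1+9\gamma)\le(1+10\gamma)K$ bits. The random choices take
$24\lambda^2+9\lambda g+B'+6\lambda\le2\gamma K$ bits.

\begin{lemma}\label{lem:round}
  Suppose the open positions have total weight at most $K$, and all known bits are correct.
  With probability at least $1-2^{-3\lambda}$, the round accepts only correct bits and leaves open
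  weight at most $3\gamma K$.
\end{lemma}

\begin{proof}
  There are at most $2K/B\le2^\lambda$ buckets, each with at most $2^{B'}$ candidates.
  A wrong candidate has the correct fingerprint only if $\xi$ is a root of a nonzero polynomial of degree
  at most $2^\lambda$. Hence, except with probability $2^{-4\lambda}$, no wrong candidate is accepted.
  Then the buckets that remain open are those with open weight more than~$B'$. We call them
  {\em heavy}.

  A group has expected open weight at most $(1+\gamma)W$, and $32\lambda^2/\gamma\le\gamma W$.
  By Lemma~\ref{lem:tail}, except with probability $g2^{-8\lambda}$, all groups have open weight at most
  $(1+4\gamma)W\le 2W$. Fix such groups.

  Consider an open position and condition on its bucket. The labels of the other positions in its group
  remain pairwise independent. So their open weight in this bucket has expectation at most
  $(1+\gamma)(1+4\gamma)B\le(1+6\gamma)B$ and variance at most $2B\lambda$.
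  The position itself has weight at most $\lambda\le\gamma B$. By Chebyshev's inequality, its bucket is
  heavy with probability at most $2B\lambda/(\gamma B)^2=\gamma$.

  Thus the open weight in heavy buckets has expectation at most $\gamma K$. It is a sum of independent
  variables in $[0,2W]$, one for each group. By Lemma~\ref{lem:tail}, except with probability
  $2^{-8\lambda}$, it is at most
  \[
    (1+\gamma)\gamma K+64\lambda W/\gamma\;\le\;2\gamma K+\gamma K_0\;\le\;3\gamma K.
  \]
  Since $g\le2^\lambda$, the three error probabilities add up to at most $2^{-3\lambda}$.
\end{proof}

We run independent rounds with budgets $K,\,3\gamma K,\,(3\gamma)^2K,\dots$ as long as the budget is at
least~$K_0$. There are at most $2\lambda$ rounds, so all succeed with probability at least
$1-2^{-\lambda}$. Together they take at most $(1+12\gamma)K/(1-3\gamma)\le(1+22\gamma)K$ bits.

Afterwards the open weight is less than~$K_0$, and $\alg G$ guesses a most probable value for each open
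position. A wrong guess occurs only at a position of weight at least~1, so there are fewer than $K_0$
errors. To correct them, $\alg F$ appends the syndrome of $v$ for a BCH code that corrects $K_0$ errors
(or $v$ itself, if this is shorter). This takes $O(K_0\lambda)=O(\lambda^4)$ bits.
Proposition~\ref{prop:hash} follows, and with it Theorems~\ref{th:private} and~\ref{th:shared}.

\section{The overhead is optimal}\label{sec:lower}

The lower bound holds for a generous notion of scheme. Sender $a$ computes an $m_a$-bit message $M_a$
from $x_a$, a private random string $\rho_a$, and a shared uniformly random string
$\sigma\in\{0,1\}^s$. These random strings are independent. The receiver sees the messages and
{\em all} random strings, and makes fewer than $q$ queries to~$P$. Apart from this, no party has any
computational restriction. (Random bits of the receiver can be included in~$\rho_1$.)

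\begin{theorem}\label{th:lower}
  Let $c$ be a positive integer with $\eta=\frac{\log q+4}{c}+\frac cL<1$.
  Suppose a scheme recovers $x$ with probability at least $1/2$, for all $P$ and $x$ that satisfy
  $\loss_{a,i}\le c$ for all $a$ and~$i$. Then
  \[
    (m_1\cdots m_\ell)^{1/\ell}\;\ge\;(1-\eta)\;n\;(4N)^{-1/\ell}\;2^{-s(1-1/\ell)}.
  \]
  Moreover, for every $s$, each $m_a$ is at least $(1-\eta)L/4$.
\end{theorem}

\noindent
The first bound also holds for the average length, which is at least the geometric mean.
Let $s=0$, let $q$ be polynomial in~$n$, and let $L\ge N^{1/\ell}\log^2n$. We can choose
$c=O(\log n)$ with $\eta\le1/2$ for large~$n$. The targets of a sender then add up to
$Nc=o(nN^{-1/\ell})$, but the average length is $\Omega(nN^{-1/\ell})$.
Hence the overhead $\tilde O(nN^{-1/\ell})$ in Theorem~\ref{th:private} is optimal up to polylogarithmic
factors, even if $1+\gamma$ is replaced by any constant. In the same way, the second bound shows that the
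overhead in Theorem~\ref{th:shared} is optimal up to such factors for $L\ge N\log^2n$.
The last row of the table above is the case $c=\lceil\log^2n\rceil$, where $\eta=o(1)$.
In that example, messages of length $\tilde O(\sqrt n)$ require $\log N-O(\log\log n)$ shared bits.

\medskip
In the proof, each record is locked by a key of which every sender holds a part. The receiver can only
start if in some record all parts can be guessed. We move the key of such a record one block to the right
and repeat. By the chain rule, the senders pay for every move.

Let $J=\lfloor L/c\rfloor$. Let $X_1,\dots,X_\ell$ be independent random strings in which each row
consists of $J$ uniformly random {\em blocks} of $c$ bits, followed by zeros. All predictors below predict
these zeros with certainty, and we ignore them from now on.

A {\em frontier} is a vector $p\in\{0,\dots,J\}^N$. Record $i$ is {\em unfinished} if $p_i<J$. In that
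case let $Z_{a,i}$ be block $p_i+1$ of row $i$ of~$X_a$, and call $(Z_{1,i},\dots,Z_{\ell,i})$ the
{\em key} of the record. The {\em view} $V_a$ consists of $\sigma$, $\rho_a$, $M_a$ and, for each~$i$,
the first $p_i$ blocks of row $i$ of~$X_a$. Note that the messages do not depend on the frontier.

\begin{definition}
  Sender $a$ {\em exposes} an unfinished record $i$ if the actual value of $Z_{a,i}$ has conditional
  probability at least $1/(4q)$ given the actual value of~$V_a$.
\end{definition}

\noindent
For a fixed frontier, this event is determined by $\sigma$, $\rho_a$ and~$X_a$.

\begin{lemma}\label{lem:exposed}
  For every frontier other than $(J,\dots,J)$, there exists an unfinished record that with probability at
  least $1/(4N)$ is exposed by all senders simultaneously.
\end{lemma}

\begin{proof}
  We define two predictors from $X$ and the frontier. In the first $p_i$ blocks of record~$i$, both give
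  probability 1 to the true bit, whatever the queried prefix is. In block $p_i+1$ both answer~$1/2$.
  In later blocks, the {\em locked} predictor always answers~$1/2$. There, the {\em real} predictor gives
  probability 1 to the true bit if block $p_i+1$ of the queried prefix equals the key, and otherwise
  it answers~$1/2$.

  With the real predictor all losses of $X$ are at most~$c$. So the receiver outputs $X$ with probability
  at least~$1/2$.

  Regard each query beyond block $p_i+1$ as a guess for the key of record~$i$, and regard the output as a
  guess for the key of the first unfinished record. This gives at most $q$ guesses. The runs with the two
  predictors are identical until a correct guess is made. Hence, also the run with the locked predictor
  contains a correct guess with probability at least~$1/2$.

  In this run, each guess $(i,y_1,\dots,y_\ell)$ is a function of $(V_1,\dots,V_\ell)$.
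  The pairs $(X_a,\rho_a)$ are independent given~$\sigma$, so the distribution of $Z_{a,i}$ given all views
  equals its distribution given~$V_a$. If some $y_a$ has probability less than $1/(4q)$ under this
  distribution, then the guess is correct with conditional probability less than $1/(4q)$. All such guesses
  together contribute at most~$1/4$. If any other guess is correct, then all senders expose its record.
  Thus with probability at least $1/4$ some record is exposed by all senders, and there are only $N$ records.
\end{proof}

\begin{lemma}\label{lem:entropy}
  If sender $a$ exposes record $i$ with probability $\alpha$, then the conditional Shannon entropy satisfies
  \[
    \Ent(Z_{a,i}\mid V_a)\;\le\;c-\alpha\,(c-\log q-4).
  \]
\end{lemma}

\begin{proof}
  Fix a value of $V_a$, and let $\nu$ be the conditional distribution of $Z_{a,i}$. We have
  \[
    c-\Ent(\nu)\;=\;\sum_{y\in\{0,1\}^c}
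    \Big(\nu(y)\log\big(2^c\nu(y)\big)-\big(\nu(y)-2^{-c}\big)\log e\Big).
  \]
  Each term is nonnegative, because $w\ln w\ge w-1$ for $w\ge0$. A term with $\nu(y)\ge1/(4q)$ is at least
  $\nu(y)(c-\log q-4)$. Sum these terms and average over~$V_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}.]
  Start with the frontier $(0,\dots,0)$. In each step, select a record $i$ by Lemma~\ref{lem:exposed} and
  increase $p_i$ by one. After $NJ$ steps we reach $(J,\dots,J)$. This sequence of frontiers depends only on
  the scheme, and not on $X$ or the random strings. Let $\alpha_{a,t}$ be the probability that sender $a$
  exposes the record selected in step~$t$, for the frontier before this step.

  Each step adds the selected block $Z_{a,i}$ to the view~$V_a$. By the chain rule, the entropies
  $\Ent(Z_{a,i}\mid V_a)$ of all steps add up to $\Ent(X_a\mid\sigma,\rho_a,M_a)$, which is at least
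  $NJc-m_a$. With Lemma~\ref{lem:entropy} we obtain
  \begin{equation}\label{eq:length}
    m_a\;\ge\;(c-\log q-4)\sum_{t=1}^{NJ}\alpha_{a,t}.
  \end{equation}
  Note that $(c-\log q-4)NJ\ge(1-\eta)n$. Since $\alpha_{a,t}\ge1/(4N)$, the second bound of the theorem
  follows.

  For the first bound, let $\alpha_{a,t}(\sigma)$ be the same probability conditioned on~$\sigma$.
  Given~$\sigma$, the senders expose the selected record independently. We expand the product of the
  averages and keep only the terms in which all factors have the same~$\sigma$:
  \[
    \prod_a\alpha_{a,t}
    \;=\;\prod_a\Big(2^{-s}\sum_\sigma\alpha_{a,t}(\sigma)\Big)
    \;\ge\;2^{-s\ell}\sum_\sigma\prod_a\alpha_{a,t}(\sigma)
    \;\ge\;\frac{2^{-s(\ell-1)}}{4N}.
  \]
  The last step is Lemma~\ref{lem:exposed}. H\"older's inequality now gives
  \[
    \prod_a\Big(\sum_t\alpha_{a,t}\Big)^{1/\ell}
    \;\ge\;\sum_t\Big(\prod_a\alpha_{a,t}\Big)^{1/\ell}
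    \;\ge\;NJ\,(4N)^{-1/\ell}\,2^{-s(1-1/\ell)}.
  \]
  Together with~\eqref{eq:length}, this proves the theorem.
\end{proof}

We end with three things that are not proven here.
First, the algorithms reach the point of the Slepian-Wolf region that is given by the predictor's losses;
we make no claim about the other points.
Second, Theorem~\ref{th:lower} does not apply to a receiver who inspects a program for the predictor.
Third, Theorem~\ref{th:private} needs a target for each row, or at least for each line.
If sender $a$ only knows a bound $k_a$ on his total loss, he can use it for every line and send
$O\big((k_a+L\lambda^4)N^{1-1/\ell}\big)$ bits. For $k_a=\tilde O(L)$ this is still
$\tilde O(nN^{-1/\ell})$. For larger $k_a$ we do not know the optimal length without shared randomness.

\end{document}
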